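# Approximating Regret Minimizing Sets: The Dimension Thresholds for Happiness

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Regret Minimizing Set ($k$-RMS) problem asks for $r$ out of $n$ points in $d$ dimensions whose best score, under every linear utility function, is as large a fraction as possible of the $k$-th best score in the database. This fraction is the happiness ratio. Luenam, Chen and Wong gave a polynomial-time approximation scheme (PTAS) for it when $d$ is fixed, and showed that every finite ratio is NP-hard to achieve when $d$ is unrestricted.

We determine how far both results extend when $d$ and $k$ grow with $n$. All our lower bounds assume the Exponential Time Hypothesis. If $d\log(2+k/d)=\omega(\log n)$, no polynomial-time algorithm achieves ratio $2^{\mathrm{poly}(n)}$. If this quantity is $O(\log n)$, a PTAS exists for $d=o(\log\log n)$ and does not exist for $d=\Omega(\log\log n)$. In the latter range the best ratio lies between $\Omega(\rho)$ and $O(\rho^{1+\eta})$ for every $\eta>0$, where $\rho=\max\{2,\sqrt{d/\log\log n}\}$. For the average happiness of a sample of linear utilities, a PTAS exists for $d=o(\log\log n)$, and the greedy factor $1-1/e$ is optimal for $d=\omega(\log\log n)$.

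## 1 Introduction

A database often has to be summarized by a few records before anything is known about its users. Regret minimizing sets [13] choose the records so that every user with a linear utility function finds one that is almost as good as their favorite. In $k$-RMS [4], the comparison is with the user's $k$-th choice. In Average Regret Minimizing Sets (ARMS) [16], the worst user is replaced by an average over users.

Luenam, Chen and Wong [12] studied these problems through the happiness ratio, which is one minus the regret ratio. For $k$-RMS they found a sharp contrast: a PTAS for fixed $d$, and no finite ratio for unrestricted $d$ unless P = NP. Their scheme is impractical, and they asked whether a feasible one exists. Their hardness proof spends one dimension per element of a set cover instance. This leaves open the case in which the number of attributes is much smaller than the number of records but is not constant.

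In this paper we treat that case. Let $d$ and $k$ be bounded by efficiently computable functions $\bar d(n)$ and $\bar k(n)$, and put

$$\Lambda=\bar d\,\log\left(2+\bar k/\bar d\right),\qquad \rho=\max\left\{2,\sqrt{\bar d/\log\log n}\right\}.$$

The algorithms below are unconditional. The lower bounds assume the Exponential Time Hypothesis (ETH).

1. **Total inapproximability.** If $\Lambda=\omega(\log n)$, no polynomial-time algorithm has ratio $2^{\mathrm{poly}(n)}$ (Theorem 3.1). In particular, when $k$ may be $n^{\Omega(1)}$, the assumption of fixed $d$ in [12] cannot be relaxed to any $\bar d\to\infty$. The hard instances use coordinates with $\mathrm{poly}(n)$ bits.

2. **The best ratio.** Suppose $\Lambda=O(\log n)$. Ratio $\Omega(\rho)$ is unavoidable, and $O(\rho^{1+\eta})$ is achievable for every $\eta>0$. If $\bar d=O(\log n/\log\log n)$, the upper bound improves to $O(\rho\sqrt{\log\rho})$. If also $\bar d\ge(\log n)^{\Omega(1)}$, the best ratio is $\Theta(\sqrt{\bar d})$ (Theorems 3.2 and 4.4).

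3. **Approximation schemes.** There is a PTAS if $\Lambda=O(\log n)$ and $\bar d=o(\log\log n)$. There is none if $\bar d=\Omega(\log\log n)$, even for $k=1$ (Theorems 3.3 and 4.4). For $k=1$, any constant ratio above one takes time $2^{2^{\Theta(d)}}$ up to polynomial factors (Corollary 3.2.1 and Theorem 4.2). As far as the dependence on $d$ is concerned, this answers the question of [12] negatively.

4. **ARMS.** For a sample of linear utilities, there is a PTAS if $\bar d=o(\log\log n)$. The factor $1-1/e$ of [12, 14] cannot be improved if $\bar d=\omega(\log\log n)$ (Theorems 5.1 and 5.2).

Section 2 reviews earlier work. Section 3 defines $k$-RMS and proves the lower bounds. Section 4 gives the dataset reductions and algorithms. Section 5 treats ARMS, and Section 6 concludes.

## 2 Related Work

### 2.1 RMS and $k$-RMS

**Hardness.** Chester et al. [4] proved NP-hardness in unbounded dimension. Agarwal et al. [1] and Cao et al. [3] proved it in dimension three. The strongest inapproximability result for happiness that we know is the one in [12], and we use its reduction as one case of Theorem 3.1.

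**Algorithms.** For fixed $d$, happiness $1-\varepsilon$ is attained by $O(\varepsilon^{-(d-1)/2})$ points [1, 3]. The scheme of [12] combines this fact with rounding and exhaustive search, and we keep that outline. Hitting set methods [1] may exceed the budget $r$. Later work considers fairness constraints [17] and high-dimensional data with sparse preferences [10].

### 2.2 Average Regret Minimizing Sets

Zeighami and Wong [16] introduced ARMS and its sampled form. Submodularity gives a $1-1/e$ approximation for average happiness [14], which is implemented in [12] in time linear in $n$.

### 2.3 Techniques from Other Areas

Trevisan [15] used codes to prove hardness of approximation for geometric problems in logarithmic dimension. Giannopoulos et al. [8] encoded a choice in two coordinates of a box to prove hardness parameterized by dimension. We use both ideas, as well as the classical polynomial proof that cyclic polytopes are neighborly.

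Barvinok [2] showed that a symmetric convex body is approximated within a factor $\beta\in[2,\sqrt d]$ by a polytope with $\exp(O(d\beta^{-2}\log\beta))$ vertices. Eisenbrand et al. [5] showed by a finite-field construction that this is tight for polynomially many vertices. Lemma 4.2(b) is an elementary polynomial-time version of Barvinok's bound for nonnegative data. It rests on an approximate form of Lozanovskii's factorization [11].

## 3 $k$-RMS and Hardness of Approximation

### 3.1 Problem Definition

The input is a multiset $D$ of $n$ points in $\mathbb Q_{\ge0}^d$ and integers $1\le k,r\le n$. Weight vectors $w$ are always nonnegative, vector inequalities are coordinatewise, and $\log$ is to base two.

| Symbol | Meaning |
|---|---|
| $s_k(X,w)$ | the $k$-th largest score $w\cdot p$ over $p\in X$ |
| $s(X,w)$ | the largest score, $s_1(X,w)$ |
| $M_j(X)$ | the largest $j$-th coordinate in $X$ |
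| $\mathrm{poly}$ | a polynomial in the bit length of the input |

**Definition 1.** For $R\subseteq D$, the happiness $khapp(R)$ is the largest $h\in[0,1]$ such that $s(R,w)\ge h\,s_k(D,w)$ for all $w$.

**Definition 2.** $OPT$ is the maximum of $khapp(R)$ over $|R|\le r$. An algorithm has ratio $\alpha\ge1$ if it returns at most $r$ points with happiness at least $OPT/\alpha$.

Happiness is unchanged by rescaling a coordinate, deleting an all-zero coordinate, or adding zero points. So the normalization to $[0,1]^d$ in [12] is immaterial, and instances can be padded to any larger $n$. If every point of $D$ is dominated by a nonnegative combination of $R$ with coefficient sum at most $A\ge1$, then $khapp(R)\ge1/A$.

**Example.** Let $D=\{(1,0),(0,1),(\delta,\delta),(0,0)\}$ with $0<\delta\le1/2$, $k=2$ and $r=1$. Only $(\delta,\delta)$ has positive happiness, namely $2\delta$. Any fixed grid merges it with the origin when $\delta$ is small, so an algorithm must find the right scale before it rounds.

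Throughout, $\bar d(n),\bar k(n)\in\{1,\dots,n\}$ are computable in time polynomial in $n$. Statements involving them, $\Lambda$ or $\rho$ concern the instances with $d\le\bar d(n)$ and $k\le\bar k(n)$. Algorithms are deterministic.

By the sparsification lemma [9], ETH implies that for some $\delta_0>0$, 3-SAT with $N$ variables and at most $N$ clauses has no $O(2^{\delta_0N})$-time algorithm. We also use the following consequence.

**Padding principle.** Fix an NP-hard problem. A formula as above reduces to an instance of size $m\le N^{O(1)}$. Put $n=2^{\lceil\sqrt N\rceil}$. Then $\lceil\log m\rceil\le C\log\log n$ for large $N$, where $C$ depends only on the problem. Deciding these instances in time $n^{O(1)}$ contradicts ETH.

### 3.2 Hardness of Every Ratio

**Theorem 3.1.** Assume ETH and let $\Lambda=\omega(\log n)$. For every positive integer $\kappa$, no polynomial-time algorithm has ratio $2^{n^\kappa}$.

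*Proof.* Suppose such an algorithm exists. Fix $\delta>0$, and take a formula with $N$ variables and $m\le N$ nonempty clauses. Put $n=2^{\lceil\delta N\rceil}$. For large $N$ we have $\Lambda\ge40N$. Also $\bar d\to\infty$, because $\Lambda\le\bar d\log(2+n)$. We build an instance with at most $n$ points and pad it to exactly $n$.

*Case 1: $\bar d\ge2N$.* We use the set cover reduction of [12]. There is one coordinate per variable and one per clause. Each literal gives a 0/1 point marking its variable and the clauses that contain it. Let $k=1$ and $r=N$. A feasible set has positive happiness exactly when it covers every coordinate, that is, when it is a satisfying assignment.

*Case 2: $\bar d<2N$.* Put $t=\lfloor\bar d/3\rfloor$ and $b=\lceil N/t\rceil\le8N/\bar d$. Split the variables into $t$ groups of $b$, adding dummy variables if needed. Identify the assignments to a group with the integers $0,\dots,2^b-1$. Let $B=7\cdot2^{n^\kappa}$.

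Each group owns three coordinates, and unspecified coordinates are zero. There are three kinds of points.

- For each group and each assignment $a$ to it, a *selector* equals $(1,B^a,B^{-a})$ on that group.
- For each clause, consider the at most three groups that it meets. For each assignment $(a_g)$ to these groups that satisfies the clause, a *clause point* equals $(0,B^{a_g},B^{-a_g})$ on each such group $g$.
- For each group, $k$ identical *anchors* equal $(1,0,0)$ on that group.

Here $k=Z-t-m+1$, where $Z$ is the total number of selectors and clause points. Let $r=t$.

We check that the instance respects the bounds. We have $1\le k\le Z\le t2^b+tb2^{3b}\le t2^{4b}$. From $\log(2+\bar k/\bar d)\ge40N/\bar d\ge5b$ we get $\bar k\ge\bar d\,2^{4b}\ge k$. The dimension is $3t\le\bar d$. The number of points is at most $2t^22^{4b}=2^{o(N)}\le n$, and all numbers have $n^{O(1)}$ bits.

**Lemma 3.1.** If the formula is satisfiable, then $OPT\ge1/3$. From any feasible $R$ with $khapp(R)>2/B$, a satisfying assignment can be read off.

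*Proof.* Let $R$ consist of the $t$ selectors of a satisfying assignment. These selectors, all anchors, and the $m$ clause points consistent with the assignment are each dominated by a sum of at most three points of $R$. Only $k-1$ other nonzero points exist. Hence $s_k(D,w)\le3s(R,w)$ for all $w$.

Conversely, let $khapp(R)>2/B$. A weight vector supported on the first coordinate of a group shows that $R$ contains a selector or an anchor of that group. Since $r=t$, it contains exactly one per group and nothing else. Replace each anchor by any selector of its group, which dominates it. Now $R$ encodes an assignment $(a_g)$.

Let $w$ equal $(0,B^{-a_g},B^{a_g})$ on each group $g$. Then $s(R,w)=2$, while every selector or clause point inconsistent with the assignment scores at least $B$. If some clause is violated, there are at least $Z-t-(m-1)=k$ such points. This would give $khapp(R)\le2/B$. ∎

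Since $1/(3\cdot2^{n^\kappa})>2/B$, in both cases we decide the formula in time $n^{O(1)}=2^{O(\delta N)}$. The constant in the exponent does not depend on $\delta$, so a small $\delta$ contradicts ETH. ∎

### 3.3 Hardness of Ratios Below $\rho$

The remaining lower bounds already hold for $k=1$. As in [12], taking $k$ copies of each point transfers them to any fixed $k$. They use the Gilbert–Varshamov bound.

**Lemma 3.2.** For integers $q\ge2$ and $1\le a\le t$, one can construct in time $q^{O(t)}$ at least $(qa/(et))^a$ words in $[q]^t$, any two of which agree in fewer than $a$ positions.

*Proof.* Choose words greedily. Each choice excludes at most $\binom ta q^{t-a}\le(et/a)^aq^{t-a}$ words. ∎

Call a family of 0/1 vectors *$\beta$-separated* if all have the same number $t\ge1$ of ones and any two share at most $t/\beta$ ones. For an integer $\beta\ge1$, take $a=\lceil\log m\rceil$, $q=6\beta$ and $t=\beta a$, and write each symbol as a unit vector in $\mathbb R^q$. Lemma 3.2 gives

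$$m\text{ vectors that are }\beta\text{-separated, in dimension }d=6\beta^2\lceil\log m\rceil,\text{ in time }2^{O(d)}.\tag{1}$$

**Theorem 3.2.** Assume ETH and let $\bar d=O(\log n)$. There is an absolute constant $c_0>0$ such that no polynomial-time algorithm has ratio at most $c_0\rho$ for all large $n$. If $\bar d\ge(\log n)^\delta$ for a constant $\delta>0$, the same holds with $c_\delta\sqrt{\bar d}$ in place of $c_0\rho$, for some $c_\delta>0$.

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-hard [7]. It asks whether $m/3$ of the given triples cover a universe of $m$ elements. We may assume that every element lies in some triple. Assign $\beta$-separated vectors $v_x$ to the elements $x$. For each triple $T$, create the point $p_T=\sum_{x\in T}v_x$. Let $k=1$ and $r=m/3$.

If $R$ is a cover, every $p_T$ is dominated by a sum of three points of $R$, so $khapp(R)\ge1/3$. If $R$ misses an element $x$, then $s(R,v_x)\le3t/\beta$ and $s(D,v_x)\ge t$, so $khapp(R)\le3/\beta$. An algorithm with ratio below $\beta/9$ therefore finds a cover whenever one exists.

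Apply the padding principle, and use (1) with $\beta=\lfloor\sqrt{\bar d/(6\lceil\log m\rceil)}\rfloor$. The construction takes time $2^{O(\bar d)}=n^{O(1)}$. Since ratios are at least one, we may assume $\rho\ge1/c_0$. For small enough $c_0$ we then have $\beta/9>c_0\rho$, which proves the first claim.

For the second, take a prime $q\in[\sqrt{\bar d}/2,\sqrt{\bar d}]$ and put $a=\lceil3C/\delta\rceil$. For large $n$ we have $a<q$ and $q^a\ge m$. The graphs of the polynomials of degree at most $a$ over $\mathbb F_q$ give at least $m$ vectors in dimension $q^2\le\bar d$. They are $(q/a)$-separated, and $q/a=\Omega_\delta(\sqrt{\bar d})$. ∎

**Corollary 3.2.1.** Assume ETH. Even for $k=1$, no constant ratio is achievable in time $2^{2^{o(d)}}\mathrm{poly}$.

*Proof.* Use the same reduction with constant $\beta$ and no padding. Then $d=O(\log N)$, and the running time would be $2^{N^{o(1)}}$. ∎

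### 3.4 Hardness of Approximation Schemes

The preceding reduction gives no gap when $\bar d$ is a small multiple of $\log\log n$. To reach that range, we store each code symbol in five coordinates, however large the alphabet is.

**Theorem 3.3.** Assume ETH and let $\bar d\ge\delta\log\log n$ for a constant $\delta>0$ and all large $n$. Then there is no PTAS, even for $k=1$.

*Proof.* We reduce from Vertex Cover [7], with $m$ vertices and budget $\kappa$, and apply the padding principle. For an integer constant $\ell\ge1$, put $q=2^{\ell+4}$, $a=\lceil(\log m)/\ell\rceil$ and $t=4a$. Choose $\ell$ so large that $10t\le\delta\log\log n$ for all large $n$.

By Lemma 3.2, we can label the vertices in polynomial time by words $v=(v_1,\dots,v_t)\in\{1/q,2/q,\dots,1\}^t$, any two of which agree in fewer than $t/4$ positions. Let $z_v\in\mathbb R^{5t}_{\ge0}$ have the entries $\binom4iv_j^i(1-v_j)^{4-i}$ for $0\le i\le4$ and $j\in[t]$. Put $\gamma=1/(2q^4)$.

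**Lemma 3.3.** For any vertices $u,v$, possibly equal, there is $y_{uv}\ge0$ such that $y_{uv}\cdot z_x=1$ for $x\in\{u,v\}$ and $y_{uv}\cdot z_x\le1-\gamma$ for every other vertex $x$.

*Proof.* For $\sigma\in[0,1]$ we have $X-\sigma=(1-\sigma)X-\sigma(1-X)$, with both coefficients in $[-1,1]$. In a product of four such factors, the coefficient of $X^i(1-X)^{4-i}$ is therefore at most $\binom4i$. Since $1=\sum_i\binom4iX^i(1-X)^{4-i}$, the polynomial $1-(X-u_j)^2(X-v_j)^2$ has nonnegative coefficients in this basis. So there is $y_{uv}\ge0$ with

$$y_{uv}\cdot z_x=1-\frac1t\sum_{j=1}^t(x_j-u_j)^2(x_j-v_j)^2.$$

A vertex $x\notin\{u,v\}$ differs from both $u$ and $v$ in at least $t/2$ positions. Each such position contributes at least $q^{-4}$ to the sum. ∎

Let $\theta=1-\gamma/3$ and $r=m+\kappa$. In dimension $10t$, create a *vertex point* $P_v$ and a *guard* $G_v$ for each vertex $v$, and an *edge point* $E_{uv}$ for each edge $uv$:

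$$P_v=(z_v,0),\qquad G_v=(\theta z_v,z_v),\qquad E_{uv}=\left(\frac{z_u+z_v}{1+\theta},0\right).$$

Given a vertex cover of size at most $\kappa$, select its vertex points and all guards. We have $\theta P_v\le G_v$. If $u$ is in the cover, then

$$\theta E_{uv}\le\frac{\theta}{1+\theta}P_u+\frac1{1+\theta}G_v.$$

Hence $OPT\ge\theta$.

Conversely, let $R$ be feasible with $khapp(R)>\theta(1-\gamma/6)$. This bound exceeds $1-\gamma$, so the weights $(0,y_{vv})$ force all guards into $R$. Form a vertex set $U$ by taking $v$ for each $P_v\in R$ and one endpoint for each edge point in $R$. Then $|U|\le\kappa$.

Suppose an edge $uv$ avoids $U$, and let $w=(y_{uv},0)$. Guards score at most $\theta$, and the vertex points in $R$ score at most $1-\gamma$. Each edge point in $R$ has an endpoint outside $\{u,v\}$, so it scores at most $(2-\gamma)/(1+\theta)\le\theta$. But $E_{uv}$ scores $2/(1+\theta)$. Thus $khapp(R)\le\theta(1+\theta)/2=\theta(1-\gamma/6)$, a contradiction.

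So $U$ is a vertex cover, and any ratio below the constant $1/(1-\gamma/6)$ decides the instance. ∎

## 4 Dataset Reduction and Approximation Algorithms

For large $r$, we return a small set that is good for all users. For small $r$, we first find the scale of an optimal solution and then search. We take $1/\varepsilon$ to be a positive integer.

### 4.1 Dataset Reduction Schemes

**Lemma 4.1.** Let $X\subset\mathbb Q_{\ge0}^d$ be finite with all $M_j(X)>0$. In polynomial time one can find a convex combination $c>0$ of at most $d+1$ points of $X$ such that $\sum_jp_j/c_j\le2d$ for all $p\in X$. We call $c$ a *center* of $X$. It satisfies

$$s(X,w)\le3\sqrt d\,\max\Big\{w\cdot c,\ \max_jw_jM_j(X)\Big\}\quad\text{for all }w.\tag{2}$$

*Proof.* Write $M_j=M_j(X)$. Start with the average $c$ of $d$ points that attain the coordinate maxima, so that $c_j\ge M_j/d$. While some $p\in X$ has $Y=\sum_jp_j/c_j>2d$, replace $c$ by $(1-\theta)c+\theta p$, where $\theta$ is a power of two with $1/8<\theta Y\le1/4$.

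We have $\sum_j(p_j/c_j-1)^2\le Y^2$, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. So each step increases $\sum_j\ln c_j$ by at least

$$\theta(Y-d)-\theta^2Y^2\ge\theta Y/2-(\theta Y)^2\ge3/64.$$

The total increase is at most $d\ln d$, which bounds the number of steps. Moreover $c_j\ge d^{-d}M_j$ throughout, so $Y\le d^{d+1}$ and all numbers have polynomial length. Carathéodory's theorem reduces the support to $d+1$ points.

Finally, a point $p\in X$ has at most $2\sqrt d$ coordinates with $p_j>\sqrt d\,c_j$. Bounding these by $M_j$ and the others by $\sqrt d\,c_j$ gives (2). ∎

**Lemma 4.2.** In polynomial time one can compute a subset of $D$ with each of the following guarantees, for every $k$:

- (a) size at most $(11/\varepsilon)^d$ and happiness at least $1/(1+\varepsilon)$;
- (b) for a given integer $\beta\ge1$, size at most $d+1+\beta\,(e(\beta+1))^{\lceil d/\beta^2\rceil}$ and happiness at least $1/(4\beta)$;
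- (c) size at most $2d+1$ and happiness at least $1/(3\sqrt d)$.

*Proof.* Delete all-zero coordinates. Each subset contains the at most $d+1$ points that define a center $c$ of $D$.

(a) Give $p$ the signature $z$ with $z_j=\lfloor p_j/(\varepsilon c_j)\rfloor$, and keep one point per signature. Since $\|z\|_1\le2d/\varepsilon$, there are at most $\binom{d+2d/\varepsilon}{d}\le(9/\varepsilon)^d$ signatures. Every $p$ is dominated by its representative plus $\varepsilon c$.

(b) Let $a=\lceil d/\beta^2\rceil$, and fix a partition of the coordinates into at most $\beta$ blocks of size at most $\beta a$. For $p\in D$, put $z_j=\lfloor p_j/(\beta c_j)\rfloor$, so that $\|z\|_1\le2d/\beta$. Write $z$ as a sum of nonnegative integer vectors, called *pieces*, each supported in one block and of sum at most $a$. All but one piece per block can have sum exactly $a$, so $\beta+2d/(\beta a)\le3\beta$ pieces suffice.

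For each piece $y$ that occurs, keep one point that produced it. That point dominates $(\beta c_jy_j)_j$. Hence every $p$ is dominated by $\beta c$ plus a sum of at most $3\beta$ kept points. The number of possible pieces is at most $\beta\binom{\beta a+a}{a}\le\beta(e(\beta+1))^a$.

(c) Add $d$ points that attain the coordinate maxima, and apply (2). ∎

The exact evaluation of happiness in [1] takes time $n^{O(d)}$. We need a faster estimate.

**Lemma 4.3.** Given $R\subseteq D$, a number $\tilde h$ with $khapp(R)\le\tilde h\le(1+\varepsilon)khapp(R)$ can be computed in time $(11/\varepsilon)^{O(d)}\mathrm{poly}$.

*Proof.* Let $z$ points of $D$ be positive in some coordinate on which $R$ vanishes. Large weights on those coordinates put these points on top without changing the scores of $R$. If $z\ge k$, the happiness is zero. Otherwise, deleting these points and coordinates and replacing $k$ by $k-z$ preserves the happiness. If no coordinate remains, the happiness is one.

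Now let $c$ be a center of $R$. Let $W$ consist of the vectors with $w_j=\varepsilon i_j/(2dc_j)$, where the $i_j$ are nonnegative integers of sum at most $2d/\varepsilon+d$. Then $|W|\le(11/\varepsilon)^d$. Return the value given by Definition 1 with $w$ restricted to $W$. This value is at least $khapp(R)$.

For the other inequality, scale any nonzero $w$ so that $s(R,w)=1$. Then $w\cdot c\le1$, so rounding $w$ up to the grid gives some $w'\in W$. We have $s_k(D,w')\ge s_k(D,w)$, and the center property gives $s(R,w')\le1+\varepsilon$. ∎

The next lemma is the source of the threshold $\Lambda$. It shows that the scales of all coordinates can be found by guessing fewer than $k$ outliers, and that there are at most $\binom{k+d}{d}$ guesses.

Put $\Gamma=2d/\varepsilon$ and $T=8d^3/\varepsilon^2$. A *frame* consists of a set $J\subseteq[d]$ and a map $p\mapsto\bar p$ from $D$ to $[0,T]^J$. We write $\bar R$ for the image of $R$.

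**Lemma 4.4.** In time $\binom{k+d}{d}\mathrm{poly}$ one can list frames with the following property. If $R^*$ is optimal and $OPT>0$, then in some listed frame:

- (i) $M_j(\bar R^*)\ge1/\Gamma$ for all $j\in J$;
- (ii) for all $A\ge1$, every $R\subseteq D$ with $s(\bar R,w)\ge s(\bar R^*,w)/A$ for all $w$ has $khapp(R)\ge OPT/((1+\varepsilon)^2A)$.

*Proof.* Write $h=OPT$ and $M_j=M_j(R^*)$.

*Removing outliers.* Let $O$ consist of the points with $p_j>\Gamma M_j/h$ for some $j$. Put $D'=D\setminus O$ and $k'=k-|O|$. We claim that $k'\ge1$ and

$$s_k(D,w)\le s_{k'}(D',w)\le(1+\varepsilon)\,s(R^*,w)/h\quad\text{for all }w.\tag{3}$$

Fix $w$ and any $\sigma>s(R^*,w)$. Obtain $w'$ from $w$ by adding $\varepsilon\sigma/(dM_j)$ to each coordinate with $M_j>0$, and a sufficiently large number to each other coordinate. Then $s(R^*,w')\le(1+\varepsilon)\sigma$. So fewer than $k$ points score above $(1+\varepsilon)\sigma/h$ under $w'$. Every outlier does, since it scores above $2\sigma/h$.

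Hence $k'\ge1$, and fewer than $k'$ points of $D'$ score above $(1+\varepsilon)\sigma/h$ under $w\le w'$. Letting $\sigma$ decrease to $s(R^*,w)$ proves the right inequality in (3). The left one holds whenever $k-k'$ points are deleted.

*Listing the frames.* For $j=1,\dots,d$ in turn, remove the $i_j$ remaining points with the largest $j$-th coordinates. Try all sequences with $\sum_ji_j<k$. There are at most $\binom{k+d}{d}$ of them, and one removes exactly $O$.

We also guess a power of two $g$ with $g\le h<2g$. Let $\Phi$ be the ratio of the largest to the smallest positive input coordinate. Points of $D'$ vanish wherever $M_j=0$, so they satisfy $p_j\le\Phi M_j$ for all $j$. By the left inequality in (3), $h\ge1/(d\Phi)$. Thus polynomially many values of $g$ suffice.

Put $\mu_j=M_j(D')$ and $J=\{j:\mu_j>0\}$. If $J$ is empty, every set has happiness one. Otherwise, define for $j\in J$

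$$\hat p_j=\frac{p_j}{g\mu_j},\qquad\bar p_j=\min\{\hat p_j,T\}.$$

Since $\mu_j\le\Gamma M_j/h$, property (i) holds.

*The effect of truncation.* For $w\in\mathbb R^J_{\ge0}$, let $F(w)=s_{k'}(D',(w_j/\mu_j)_{j\in J})$. This is the $k'$-th score of a multiset in $[0,1]^J$. By (3), $s(\hat R^*,w)\ge\lambda F(w)$, where $\lambda=h/((1+\varepsilon)g)<2$.

Scale $w$ so that $\max_jw_j=1$. By (i), $s(\bar R^*,w)\ge1/\Gamma$. Let $\tau=\varepsilon/(2d\Gamma)$, and obtain $w^\circ$ by zeroing the entries of $w$ below $\tau$. Consider the best point of $\hat R^*$ for $w^\circ$. If it is not truncated on the support of $w^\circ$, its score remains at least $\lambda F(w^\circ)$. If it is, its truncated score is at least $\tau T=2d\ge\lambda F(w^\circ)$. In both cases,

$$\lambda F(w)\le\lambda F(w^\circ)+2d\tau\le s(\bar R^*,w)+\varepsilon/\Gamma\le(1+\varepsilon)s(\bar R^*,w).$$

A set $R$ as in (ii) therefore has $s(\hat R,w)\ge\lambda F(w)/((1+\varepsilon)A)$. Undoing the scaling gives

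$$s(R,u)\ge\frac{h}{(1+\varepsilon)^2A}\,s_{k'}(D',u)$$

for all weights $u$ supported on $J$. Since $D'$ vanishes outside $J$, this holds for all $u$. Now (3) gives (ii). ∎

### 4.2 Approximation Schemes

**Search Scheme** (for $\varepsilon\le1/2$)

1. List the frames of Lemma 4.4.
2. In each frame, round every $\bar p$ down to multiples of $\varepsilon/(d\Gamma)$. Keep one original point for each rounded vector.
3. In each frame, evaluate every set of at most $r$ kept points by Lemma 4.3.
4. Return a set with the largest estimate.

**Theorem 4.1.** The Search Scheme has ratio $1+O(\varepsilon)$ and takes time $\binom{k+d}{d}(2d/\varepsilon)^{O(dr)}\mathrm{poly}$.

*Proof.* Each frame has $(2d/\varepsilon)^{O(d)}$ rounded vectors, which gives the time bound. Assume $OPT>0$. In the frame promised by Lemma 4.4, replace each point of $R^*$ by its representative. Scores fall by at most $(\varepsilon/\Gamma)\max_jw_j$, which is at most $\varepsilon\,s(\bar R^*,w)$ by (i). So (ii) applies with $A=1/(1-\varepsilon)$. The evaluation loses a further factor $1+\varepsilon$. ∎

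**Theorem 4.2.** For every $r$, ratio $1+\varepsilon$ is achievable in time $\binom{k+d}{d}\,2^{(2/\varepsilon)^{O(d)}}\mathrm{poly}$.

*Proof.* If $r\ge(11/\varepsilon)^d$, use Lemma 4.2(a) and $OPT\le1$. Otherwise use Theorem 4.1, with $\varepsilon$ divided by a suitable constant. ∎

### 4.3 Approximation up to Logarithmic Dimension

When $d$ is near $\log n$, exhaustive search is too slow even for $r\le2d$. By (2), it is enough to reproduce the coordinate maxima and a center of the optimal set. We do this by dynamic programming.

**Lemma 4.5.** Let $r,L$ be positive integers, and let items be given as vectors in $[0,1]^m$ with positive integer costs. Call a multiset of items *admissible* if it has size at most $r$ and cost at most $2r$. Suppose some admissible multiset sums to at least $1$ in every coordinate. Then an admissible multiset that sums to at least $1/(4L)$ in every coordinate can be found in time $2^{O(m)}(2r)^{O(1+m/L)}\mathrm{poly}$.

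*Proof.* Say that a multiset *serves* $I\subseteq[m]$ if its entries, rounded down to multiples of $1/(4Lr)$, sum to at least $1/(4L)$ in every coordinate of $I$. For at most $r$ items, an unrounded sum of $1/(2L)$ is enough.

For every $I$, record the single items that serve it. For every $I$ with $|I|\le\lceil4m/L\rceil$, and every admissible size and cost, also record a multiset that serves it, if one exists. This takes a dynamic program over the $(r+1)^{|I|}$ vectors of rounded partial sums capped at $1/(4L)$. A second dynamic program, over subsets of $[m]$, looks for a partition of $[m]$ whose parts are served by recorded multisets with admissible total size and cost. It remains to show that such a partition exists.

Take the promised multiset, and lower its entries until each coordinate sums to exactly one. Call the $\ell_1$ norm of an item its *mass*, so that the total mass is $m$. Put each item of mass above $m/L$ in a group of its own. Pack the others greedily, closing a group as soon as its mass exceeds $m/L$. There are at most $L$ groups, and each group with several items has mass at most $2m/L$.

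Join a coordinate to each group that contributes at least $1/(2L)$ to it. The groups joined to a coordinate contribute at least $1/2$ to it in total. So the groups joined to any set $I$ have total mass at least $|I|/2$. By Hall's theorem, the coordinates can be assigned to joined groups so that a group of mass $x$ receives at most $\lceil2x\rceil$ of them. This is the required partition. ∎

**Theorem 4.3.** For every $r$, one can achieve

- (a) ratio $O(\sqrt d)$ in time $\binom{k+d}{d}(2d)^{O(d)}\mathrm{poly}$;
- (b) for each fixed $\eta>0$, ratio $O(d^{1/2+\eta})$ in time $\binom{k+d}{d}2^{O(d)}\mathrm{poly}$.

*Proof.* For $r\ge2d+1$, use Lemma 4.2(c). Otherwise assume $OPT>0$, fix integers $b\ge2$ and $L\ge1$, and list the frames with $\varepsilon=1$.

In the promised frame, let $M_j=M_j(\bar R^*)$ and let $c$ be a center of $\bar R^*$. Since $M_j/(2d)\le c_j\le M_j$, all these numbers lie in $[1/(4d^2),8d^3]$. Guess their values $M'_j,c'_j$ rounded down to powers of $b$. There are at most $(2+\log_b(32d^5))^{2d}$ guesses.

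For each $p\in D$ and $i\in[r]$, create an item of cost $i$ with two coordinates for each $j\in J$:

$$\mathbf 1[\bar p_j\ge M'_j]\qquad\text{and}\qquad\min\{1,\ i\bar p_j/(rc'_j)\}.$$

Write $c=\sum_{p\in R^*}\lambda_p\bar p$ as a convex combination. The items $(p,\max\{1,\lceil r\lambda_p\rceil\})$ for $p\in R^*$ are admissible, and they sum to at least one in every coordinate.

Apply Lemma 4.5, and let $R$ be the set of points in the returned items. The indicator coordinates give $M_j(\bar R)\ge M'_j$. The other coordinates give $\sum i\bar p\ge rc'/(4L)$ with $\sum i\le2r$, so $s(\bar R,w)\ge w\cdot c'/(8L)$. By (2),

$$s(\bar R^*,w)\le24\,bL\sqrt d\;s(\bar R,w).$$

Evaluate the sets obtained from all frames and guesses by Lemma 4.3, and return the best. By Lemma 4.4(ii), the ratio is $O(bL\sqrt d)$. For (a), take $b=2$ and $L=1$. For (b), take $b=\lceil(2d)^{\eta/2}\rceil$ and $L=\lceil\log2d\rceil$. ∎

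**Theorem 4.4.** Let $\Lambda=O(\log n)$. If $\bar d=o(\log\log n)$, there is a PTAS. If $\bar d=O(\log n/\log\log n)$, ratio $O(\rho\sqrt{\log\rho})$ is achievable in polynomial time. In all cases, ratio $O(\rho^{1+\eta})$ is achievable in polynomial time for each fixed $\eta>0$.

*Proof.* We have $\bar d\le\Lambda$ and $\binom{k+d}{d}\le(e(1+\bar k/\bar d))^{\bar d}=2^{O(\Lambda)}=n^{O(1)}$. The PTAS follows from Theorem 4.2, because $(2/\varepsilon)^{O(\bar d)}=(\log n)^{o(1)}$. For the ratios, put $\ell=\log\log n$ and let $n$ be large.

Suppose $\bar d\le(\log n)^{1/8}$. Take $\beta=\lceil10\rho\sqrt{\log\rho}\rceil$. Then $d/\beta^2\le\ell/(100\log\rho)$ and $\log(e(\beta+1))\le9\log\rho$. So the set in Lemma 4.2(b) has size at most

$$d+1+e\beta(\beta+1)2^{\ell/8}\le\sqrt{\log n}.$$

If it fits the budget, it gives ratio $4\beta$. Otherwise $r<\sqrt{\log n}$, so $dr\log(2d)=o(\log n)$, and Theorem 4.1 gives a constant ratio in polynomial time.

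Suppose instead $\bar d>(\log n)^{1/8}$. Then $\ell=O(\log\rho)$, so $\bar d=O(\rho^2\log\rho)$. Theorem 4.3(a) gives ratio $O(\rho\sqrt{\log\rho})$, in polynomial time when $\bar d=O(\log n/\log\log n)$. Theorem 4.3(b), with $\eta/4$ in place of $\eta$, always runs in polynomial time and gives ratio $O(\rho^{1+\eta})$. ∎

## 5 Average Regret Minimizing Sets

### 5.1 Problem Definition

The input now includes a sample $S$ of weight vectors, each with $s(D,w)>0$.

**Definition 3.** The average happiness of $R$ is

$$ahr(R)=\frac1{|S|}\sum_{w\in S}\frac{s(R,w)}{s(D,w)}.$$

The goal is to maximize it over $|R|\le r$. The greedy algorithm attains a $1-1/e$ fraction of the optimum in every dimension [12, 14].

### 5.2 Approximating the Average Happiness of a Sample

**Theorem 5.1.** If $\bar d=o(\log\log n)$, average happiness has a PTAS.

*Proof.* If $r\ge(11/\varepsilon)^d$, use Lemma 4.2(a) with $k=1$. Otherwise, delete all-zero coordinates and scale so that every $M_j(D)=1$. Then $\|w\|_1/d\le s(D,w)\le\|w\|_1$. The scores of $d$ coordinate maximizers sum to at least $\|w\|_1$, so one of them has average happiness at least $1/d$.

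As in [12], round the points down, here to multiples of $\varepsilon/d^2$, and keep one original point per rounded vector. This lowers the optimum by at most $\varepsilon/d$, which is at most an $\varepsilon$ fraction of it. Exhaustive search takes time $(2d/\varepsilon)^{O(dr)}\mathrm{poly}$, which is polynomial. ∎

We use the following result of Feige [6, Section 5]. For each $\varepsilon>0$ there is a constant $\Delta$ such that, given $r$ and a system of sets of size at most $\Delta$, it is NP-hard to distinguish two cases:

- some $r$ sets cover the universe;
- any $r$ sets cover at most a $1-1/e+\varepsilon$ fraction of it.

The sets in his reduction have bounded size because the formula has bounded occurrence and the numbers of provers and repetitions depend only on $\varepsilon$.

**Theorem 5.2.** Assume ETH and let $\bar d=\omega(\log\log n)$. No polynomial-time algorithm attains a constant fraction greater than $1-1/e$ of the optimal average happiness.

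*Proof.* Take Feige's instance, with $m$ elements. We may assume that each element lies in some set. Use (1) with $\beta=\lceil\Delta/\varepsilon\rceil$ to obtain vectors $v_x$ with $t$ ones each. These vectors form the sample $S$. For each set $T$, create the point $p_T=\sum_{x\in T}v_x$.

The score $v_x\cdot p_T$ lies in $[t,(1+\varepsilon)t]$ if $x\in T$, and is at most $\varepsilon t$ otherwise. So the optimum is at least $1/(1+\varepsilon)$ in the first case and at most $1-1/e+2\varepsilon$ in the second. For small $\varepsilon$, the supposed algorithm distinguishes them. With $n$ as in the padding principle, the dimension is $O_\varepsilon(\log m)\le\bar d(n)$ for large $n$. This contradicts ETH. ∎

## 6 Conclusion and Future Work

Under ETH, the two regimes of [12] are separated by two thresholds. Polynomial-time approximation of happiness ends when $d\log(2+k/d)$ outgrows $\log n$. Below that point, approximation schemes end at $d\asymp\log\log n$, and the best ratio then grows essentially as $\sqrt{d/\log\log n}$.

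The ratio is determined up to a constant factor when $\bar d=O(\log\log n)$, and when $(\log n)^{\Omega(1)}\le\bar d=O(\log n/\log\log n)$. Between these ranges a factor $O(\sqrt{\log\rho})$ remains. It reflects the gap between the Gilbert–Varshamov bound in (1) and the Barvinok-type bound in Lemma 4.2(b). For larger $\bar d$ the remaining factor is $\rho^{\eta}$, and we do not know whether ratio $O(\sqrt d)$ is achievable in time $\binom{k+d}{d}2^{O(d)}\mathrm{poly}$.
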